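# Beating the Monte Carlo Rate in Distributed Second Order Optimization with Coordinated Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

When $q$ workers each estimate a Newton step from an $m$-row sketch of an $n\times d$ data matrix, debiasing brings the squared relative error of their average down to the Monte Carlo rate $d/(mq)$. We determine what is possible when the sketches are designed jointly instead of being drawn independently. Over all data-oblivious sketches and all local estimators, the optimal error is of order
$$\frac1q\Big(\frac dm\Big)^{k+1}\qquad\text{for}\qquad (1+\varepsilon)\Big(\frac nm\Big)^k\le q\le(1-\varepsilon)\Big(\frac nm\Big)^{k+1},$$
for every fixed integer $k\ge0$ and $\varepsilon>0$. Thus the Monte Carlo rate is optimal only until the sketches have $n$ rows in total. From then on, there is a sharp transition at each power of $n/m$, and the error follows the faster power law $q^{-\log(n/d)/\log(n/m)}$. We attain these rates with *coordinated sketches*, which have an input-sparsity time implementation governed by the effective dimension. The lower bound uses a determinantal differential operator that annihilates every local estimate but not the Newton step. The same results hold for sketch-and-solve ridge regression.

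## 1 Introduction

We study the averaging approach to distributed second order optimization. Each of $q$ workers receives a sketch of the data with $m$ rows and estimates the Newton step, and a server averages the $q$ vectors. Dereziński, Bartan, Pilanci and Mahoney [1] showed that surrogate sketching and scaled regularization make the local estimates unbiased. With sketches of size $m=\tilde O(\alpha d)$, this gives the convergence rate $1/(\alpha q)$, which keeps improving as workers are added. Much subsequent work seeks to approach that rate with cheaper sketches.

Behind this line of work is the question of how much accuracy $q$ workers can provide. Once the bias is gone, independent estimates improve exactly as $1/q$. However, the sketches can be generated from a common seed, so nothing forces them to be independent.

In this paper, we find the optimal rate over all joint designs of oblivious sketches. It equals $1/(\alpha q)$ when $mq$ is below $n$. In the massively parallel regime, where $mq$ exceeds $n$, it is smaller by a power of $\alpha$ that grows with the number of workers.

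### 1.1 The Optimal Rate of Averaging

Given $A\in\mathbb R^{n\times d}$, $b\in\mathbb R^n$, $g\in\mathbb R^d$ and $\lambda>0$, let $x^*$ minimize
$$f(x)=\frac12\|Ax-b\|^2+\frac\lambda2\|x\|^2-g^\top x .$$
We write $H=A^\top A+\lambda I$ and $\|z\|_H^2=z^\top Hz$, and we measure errors relative to
$$\Gamma=\|Ax^*-b\|^2+\lambda\|x^*\|^2 .$$
We consider two tasks.

- **Sketch-and-solve** ($g=0$). Here $\|x-x^*\|_H^2/\Gamma$ is the relative excess loss of $x$ in ridge regression.
- **Newton sketch** ($b=0$). Here $x^*=H^{-1}g$ is the Newton step for a known gradient $g$, and $\Gamma=\|x^*\|_H^2$.

**Definition 1.** An *averaging scheme* draws a shared seed $\omega$, independently of the data. The seed determines matrices $S_1,\dots,S_q\in\mathbb R^{m\times n}$. Worker $j$ returns an arbitrary measurable function $\hat x_j$ of $(\omega,S_jA,S_jb,g)$, and the output is $\bar x=\frac1q\sum_j\hat x_j$. We require only that each $\hat x_j$ has a finite second moment when the data rows are i.i.d. centered nondegenerate Gaussian vectors. The scheme has *rate* $\rho$ if
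$$\mathbb E\|\bar x-x^*\|_H^2\le\rho\,\Gamma\quad\text{for every instance of the task.}$$
For a given task and $\lambda$, let $\rho^*$ be the infimum of the achievable rates.

The workers may use different rules. In particular, the definition allows any weights or linear decoding that do not depend on the data.

**Theorem 1.** *Fix an integer $k\ge0$ and $\varepsilon\in(0,1)$. There are $c,C>0$, depending only on $k$ and $\varepsilon$, such that the following holds for both tasks and all $\lambda>0$. If $d\ge k+2$, $m\ge Cd$, $n\ge Cm$ and*
$$(1+\varepsilon)\Big(\frac nm\Big)^k\le q\le(1-\varepsilon)\Big(\frac nm\Big)^{k+1},$$
*then*
$$\frac cq\Big(\frac dm\Big)^{k+1}\le\rho^*\le\frac Cq\Big(\frac dm\Big)^{k+1}.$$
*The upper bound needs only the left inequality on $q$ (and none if $k=0$). It is attained by a scheme with $\mathbb E[\bar x]=x^*$.*

So, as $q$ moves from $(1-\varepsilon)(n/m)^k$ to $(1+\varepsilon)(n/m)^k$, the optimal error drops by a factor of order $m/d$. Up to constants, the rate in Theorem 1 lies between $\frac dm\,q^{-\theta}$ and $q^{-\theta}$, where
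$$\theta=\frac{\log(n/d)}{\log(n/m)}>1 .$$
The effect is also present with few workers. If $m=n/2$, then the optimal rates for $3$, $7$ and $15$ workers are of order $(d/m)^2$, $(d/m)^3$ and $(d/m)^4$ (Corollary 8). Independent unbiased estimates improve only by the factors $3$, $7$ and $15$.

| | Sketches | Averaging | Rate per iteration | Assumption |
|---|---|---|---|---|
| [2] | i.i.d. row samples | uniform | $\frac1{\alpha q}+\frac1{\alpha^2}$ | $\alpha\ge1$ |
| [3] | i.i.d. row samples | determinantal | $\frac d{\alpha q}$ | $\alpha\ge d$ |
| [1] | i.i.d. surrogate sketches | uniform | $\frac1{\alpha q}$ | $\alpha\ge d$ (for the running time) |
| Thm. 2 | coordinated, sparse | uniform | $\frac1{\alpha^{k+1}q}$ | $\alpha\ge1$, $q\gtrsim(n/m)^k$ |

*Table 1: Rates for the Distributed Iterative Hessian Sketch with sketch size $m=\tilde O(\alpha d)$ and fixed $k$. The first three rows are high-probability bounds, as summarized in [1]. The last is a mean-square bound with sketches redrawn in each iteration.*

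### 1.2 Convergence Guarantees for Distributed Newton Method

The scheme behind Theorem 1 uses dense sketches. If we allow a constant factor more workers, then sparse sketches suffice, and $d$ can be replaced by the effective dimension. Let $d_\lambda\ge1$ be a known upper bound on $\mathrm{tr}(A^\top AH^{-1})$.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for every integer $k\ge0$ and $\delta\in(0,1/2)$. Suppose that*
$$(k+1)\,d_\lambda\,\mathrm{polylog}(mq/\delta)\le m\le n\qquad\text{and}\qquad q\ge\big(8(k+1)\,n/m\big)^k .$$
*Then there is an averaging scheme in which each worker forms its sketch and its estimate in time $\tilde O\big((k+1)(\mathrm{nnz}(A)+n)+md+d\,d_\lambda^2\big)$. For either task, with probability $1-\delta$ over one shared sketch $S_0$,*
$$\mathbb E\big[\|\bar x-x^*\|_H^2\,\big|\,S_0\big]\le\rho\,\Gamma,\qquad\text{where}\quad\rho=\frac1q\Big(\frac{C(k+1)d_\lambda}{m}\Big)^{k+1}.$$

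Used in the Iterative Hessian Sketch (IHS) [4], this scheme contracts the squared error by $\rho$ per iteration, and each worker still returns a single $d$-dimensional vector. Section 5 gives this consequence, its version for convex losses, and a lower bound on the number of rounds.

**Scope.** The lower bound concerns oblivious sketches that are combined linearly. It does not cover data-dependent sketches, such as the surrogate sketch, or data-dependent normalization of the average. Some restrictions of this kind are necessary. A data-dependent sketch with $d+1$ rows can be lossless, and a server that processes messages individually can recover $A^\top A$ from $d\lceil n/m\rceil$ workers.

### 1.3 Related Work

Table 1 lists the most directly comparable results. Later work reduces the bias of independent estimates through sparse embeddings [5, 6], adaptive shrinkage [7], reweighted sampling [8] and resampling [9]. All of these have a variance term proportional to $1/q$. When the workers instead hold a partition of the rows, the first-order fluctuations of their Hessians cancel. DANE [10] exploits this, and it has a rate of order $1/\alpha^2$ for suitably similar parts. The case $k=1$ of Theorem 1 improves on that rate by a factor of $q$. Sketches of data partitions are analyzed in [11].

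The closest precedent for our algorithm is PolyLin [12]. It shows that one round of coded workers can reproduce several steps of a given linear iteration, using a number of workers exponential in the number of steps. The first step in the proof of Lemma 4 is an uncoded form of this idea. Similar assignments of tuples appear in the HyperCube algorithm for joins [13] and in integration with orthogonal arrays [14]. Our construction adds two ingredients. Random splittings of the data make each worker's own steps contractive, and independent debiased starting points let the same workers supply a further factor $1/q$. Both are used to match the lower bound.

Earlier lower bounds treat independent Gaussian sketches [15], or a single oblivious sketch with the sketch-and-solve estimator [16]. We know of none for jointly designed sketches with arbitrary local estimators. Our proof draws on Bhattacharyya's higher-order information bounds [17], the rank method for partial derivatives [18], and the description of sums of ridge functions through vanishing polynomials [19].

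## 2 Coordinated Sketches

For a sketching matrix $T$, define the sketched gradient and Hessian by
$$\nabla f_T(y)=A^\top T^\top T(Ay-b)+\lambda y-g,\qquad H_T=A^\top T^\top TA+\lambda I .$$
Let $U=AH^{-1/2}$, so that $\|U\|\le1$ and $\|U\|_F^2\le d_\lambda$. Standard sketches satisfy $\mathbb E[T^\top T]=I$. We need finite families for which this average is exact.

**Definition 2.** Matrices $T_1,\dots,T_v\in\mathbb R^{s\times n}$ form a *resolution* if $\frac1v\sum_aT_a^\top T_a=I$.

For a resolution, we have $\frac1v\sum_a\nabla f_{T_a}=\nabla f$. We use two random constructions, both for $vs\ge n$.

1. *Haar resolution.* Take the first $n$ columns of a uniformly random orthogonal matrix of order $vs$, multiply them by $\sqrt v$, and split the rows into $v$ blocks.
2. *Sparse resolution.* Let $v$ be a power of two and $\mathsf W\in\{\pm1\}^{v\times v}$ a Hadamard matrix. Draw independent signs $\xi_i$ and a uniformly random injection $i\mapsto(\mathrm{row}(i),\mathrm{pos}(i))$ from $[n]$ to $[s]\times[v]$. Column $i$ of $T_a$ is $\xi_i\mathsf W_{a,\mathrm{pos}(i)}\,e_{\mathrm{row}(i)}$.

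In the second construction, each $T_a$ is a balanced CountSketch, and the $v$ matrices differ only in their signs.

**Lemma 3.** *Both constructions are resolutions. Moreover:*

*(a) for the Haar resolution with $s\ge d$ and any integer $k\ge1$, we have $\mathbb E\|U^\top(T_a^\top T_a-I)U\|^{2k}\le C_k(d/s)^k$;*

*(b) if $T$ is a member of the sparse resolution, or an ordinary CountSketch with $s$ rows, then $\mathbb E\|U^\top(T^\top T-I)z\|^2\le\frac{2d_\lambda}s\|z\|^2$ for all $z\in\mathbb R^n$.*

Now suppose that the workers share resolutions $(T_{t,a})_{a\in[v]}$ and approximate inverse Hessians $P_t$, for $t=1,\dots,k$. Each *word* $w\in[v]^k$ specifies a sequence of $k$ sketched Newton steps:
$$\mathcal N_w=\mathcal N_{k,w_k}\circ\dots\circ\mathcal N_{1,w_1},\qquad\text{where}\quad\mathcal N_{t,a}(y)=y-P_t\nabla f_{T_{t,a}}(y).$$
The map $\mathcal N_w$ is affine, with linear part
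$$Q_w=(I-P_kH_{T_{k,w_k}})\cdots(I-P_1H_{T_{1,w_1}}).$$

**Definition 3.** A *schedule* is a fixed array $\pi_{jw}\ge0$ such that $\frac1q\sum_j\pi_{jw}=v^{-k}$ for every word $w$. Its *load* is $\ell=\max_j\sum_w\pi_{jw}$. In *coordinated sketching*, worker $j$ computes an initial estimate $y_j$ from a private sketch and returns
$$\hat x_j=\sum_w\pi_{jw}\,\mathcal N_w(y_j).$$

The matrix $S_j$ stacks the private sketch, the sketches that define $P_1,\dots,P_k$, and those $T_{t,a}$ that occur in words with $\pi_{jw}>0$.

## 3 Unbiased Estimates for the Newton Step

For a single worker, the $k$ extra steps are of little use, because each one introduces new sketching noise. Across the workers, this noise cancels exactly. To state this, call a random vector $y$ a *$(\nu,\beta)$-estimate* if
$$\mathbb E\|y-\mathbb Ey\|_H^2\le\nu\Gamma\qquad\text{and}\qquad\|\mathbb Ey-x^*\|_H^2\le\beta\Gamma .$$

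**Lemma 4.** *For every realization of the sketches,*
$$\bar x-x^*=\frac1q\sum_j\sum_w\pi_{jw}\,Q_w\,(y_j-x^*).\tag{1}$$
*Suppose that the $y_j$ are i.i.d. $(\nu,\beta)$-estimates, independent of all $P_t$ and $T_{t,a}$. Suppose also that $\mathbb E\|Q_wz\|_H^2\le\sigma^2\|z\|_H^2$ for all $w$ and $z$. Then*
$$\mathbb E\|\bar x-x^*\|_H^2\le\sigma^2\Big(\frac{\ell\nu}q+\beta\Big)\Gamma .$$
*If $\beta=0$, then $\mathbb E[\bar x]=x^*$.*

Any unbiased estimator can serve as $y_j$, including the surrogate sketch with scaled regularization from [1]. To keep the scheme oblivious, we use the two standard estimators below. Call a random matrix $P$ a *$\nu$-inverse* if $\mathbb E\|PHz-z\|_H^2\le\nu\|z\|_H^2$ for all $z$.

**Lemma 5.** *(a) A Gaussian sketch with $s\ge8d$ rows yields a $(4d/s,0)$-estimate and a $(4d/s)$-inverse.*

*(b) Let $L\ge1$ be an integer, $s\ge64Ld_\lambda$ and $\nu=256d_\lambda/s$. There is an oblivious sketch $S_0$ with $d_\lambda\,\mathrm{polylog}(d_\lambda/\delta)$ rows and $\mathrm{polylog}(d_\lambda/\delta)$ nonzeros per column that has the following property with probability $1-\delta$. Conditionally on $S_0$, a further $2L$ CountSketches with at most $s$ rows in total yield a $(\nu,16^{-L})$-estimate and a $(\nu+16^{-L})$-inverse.*

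For Theorem 2, each worker handles one word. To reach the sharp thresholds of Theorem 1, we use the same resolution in all $k$ steps and let each worker handle many words over a small alphabet.

**Proposition 6.** *Let $k\ge1$ and $\varepsilon\in(0,1)$. Suppose that there are $q_0\le q$ subsets of $[v]$, each of size $N$, such that every set of at most $k$ elements lies in one of them. If $N\lceil n/v\rceil\le(1-\varepsilon)m$, $n/v\ge d$ and $m\ge C_{k,\varepsilon}d$, then there is an unbiased averaging scheme with rate*
$$C_{k,\varepsilon}\,\frac{q_0}q\cdot\frac dm\Big(\frac{Nd}n\Big)^k .$$

## 4 A Lower Bound for All Averaging Schemes

**Theorem 7.** *For each integer $r\ge1$ there is $c_r>0$ such that, if $r<d\le m\le n$ and $n\ge2d+10$, then for both tasks and all $\lambda>0$,*
$$\rho^*\ge c_r\bigg(\frac1q\Big(\frac dm\Big)^r-\Big(\frac dn\Big)^r\bigg).$$

Taking $r=k+1$ gives the lower bound in Theorem 1.

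The proof, in Appendix C, starts from a count of minors. The maximal minors of an $n\times r$ matrix form a vector with $\binom nr$ entries. If the columns lie in the row space of one sketch, then by the Cauchy–Binet formula this vector lies in a subspace of dimension at most $\binom mr$. When $q<(n/m)^r$, the $q$ subspaces cannot span the whole space. The directions they miss define a differential operator that annihilates every local estimate, whatever rule produced it.

The two bounds also meet when $n/m$ is a constant.

**Corollary 8.** *Fix $k\ge1$. If $m=n/2$, $q=2^{k+1}-1$, $d\ge k+2$ and $m\ge C_kd$, then $\rho^*$ is of order $(d/m)^{k+1}$, with constants depending only on $k$.*

## 5 Convergence Analysis

Consider the Distributed IHS for ridge regression, $x_{t+1}=x_t-\bar x$, where $\bar x$ is a fresh Newton sketch estimate for the gradient at $x_t$. The exact step is $x_t-x^*$, so a scheme with rate $\rho$ gives
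$$\mathbb E\|x_t-x^*\|_H^2\le\rho^t\,\|x_0-x^*\|_H^2 .$$
For Theorem 2, we keep $S_0$ fixed and condition on it. In the Newton task, the good event for $S_0$ does not depend on $g$ (see Appendix B).

Next, consider a convex loss $\frac1n\sum_i\ell_i(x^\top\varphi_i)+\frac\lambda2\|x\|^2$ with minimizer $x^*$ and an $L_H$-Lipschitz Hessian. The Hessian at $x_t$ has the form $A_t^\top A_t+\lambda I$. Let $\kappa$ and $\lambda_{\min}$ be its condition number and smallest eigenvalue. The exact step $p_t$ satisfies the classical bound $\|x_t-p_t-x^*\|\le\frac{L_H}{2\lambda_{\min}}\|x_t-x^*\|^2$, and $\mathbb E\|\bar x-p_t\|^2\le\rho\kappa\|p_t\|^2$. By the triangle inequality, given $x_t$,
$$\big(\mathbb E\|x_{t+1}-x^*\|^2\big)^{1/2}\le\sqrt{\rho\kappa}\,\|x_t-x^*\|+\big(1+\sqrt{\rho\kappa}\big)\frac{L_H}{2\lambda_{\min}}\|x_t-x^*\|^2 .$$

Finally, Theorem 7 limits what several rounds can achieve. In an *$R$-round linear method*, each worker holds an $m$-row sketch as in Definition 1. In each round it sends a vector, of any length, that is an affine function of the averages from earlier rounds. The coefficients are arbitrary functions of the worker's input, with finite $2R$-th moments on Gaussian data. The output is the last average. On quadratics with prescribed step sizes, this class includes the Distributed IHS with oblivious sketches, DANE, GIANT and their momentum variants.

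**Corollary 9.** *Fix $k\ge2$ and $R\ge1$. There are $c,C>0$, depending only on $k$ and $R$, such that the following holds when $d$, $m/d$ and $n/m$ are at least $C$, and $C(n/m)^k\le q\le(n/m)^{k+1}$. The optimal rate $\rho_R^*$ of an $R$-round linear method for computing $H^{-1}g$ satisfies*
$$c\,(d/n)^{(k+1)R+1}\le\rho_R^*\le(d/n)^{(k-1)R}.$$

## 6 Conclusion

We determined the optimal rate of sketched averaging up to constants, outside narrow windows around the powers of $n/m$. Debiasing alone is optimal until the sketches can cover the data. Beyond that point, coordination gains one more factor of $d/m$ at each threshold. The exact constants remain open, as does the question of whether data-dependent weights can move the thresholds.

## A Expectation Formulas for Coordinated Sketches

**Proof of Lemma 3.** The Haar construction is a resolution because its columns are orthonormal before scaling. For the sparse construction,
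$$(T_a^\top T_a)_{ii'}=\xi_i\xi_{i'}\,\mathsf W_{a,\mathrm{pos}(i)}\mathsf W_{a,\mathrm{pos}(i')}\,\mathbf 1[\mathrm{row}(i)=\mathrm{row}(i')].$$
The diagonal entries equal one. Distinct indices in the same row have distinct positions, so the off-diagonal entries average to zero over $a$.

(a) For a unit vector $u$, the variable $\|T_au\|^2$ is the normalized squared length of a random $s$-dimensional projection of $u$. By [20],
$$\Pr\big(\big|\|T_au\|^2-1\big|>t\big)\le2e^{-cs\min(t,t^2)}.$$
Since $\|U\|\le1$, the norm in (a) is at most twice the maximum of $|\|T_au\|^2-1|$ over a $1/4$-net of the unit sphere of $\mathrm{range}(U)$. There is such a net with at most $9^d$ points. A union bound and integration over $t$ give the claim.

(b) In both cases the signs are independent, and two indices share a row with probability at most $1/s$. So, for each column $u$ of $U$,
$$\mathbb E\big(u^\top(T^\top T-I)z\big)^2\le\frac1s\sum_{i<i'}(u_iz_{i'}+u_{i'}z_i)^2\le\frac2s\|u\|^2\|z\|^2 .$$
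Summing over the columns finishes the proof. ∎

**Proof of Lemma 4.** For every $t$, we have $\frac1v\sum_a\mathcal N_{t,a}(x^*)=x^*-P_t\nabla f(x^*)=x^*$. Affine maps commute with averages. Averaging over $w_1$, then $w_2$, and so on, we get
$$v^{-k}\sum_w\mathcal N_w(x^*)=x^* .$$
Now (1) follows from $\mathcal N_w(y_j)=\mathcal N_w(x^*)+Q_w(y_j-x^*)$ and the definition of a schedule.

Write $y_j-x^*=\mu+z_j$ with $\mathbb Ez_j=0$. Let $\ell_j=\sum_w\pi_{jw}$, so that $\sum_j\ell_j=q$. Given the matrices $Q_w$, the $z_j$ are independent and centered. Hence
$$\mathbb E\|\bar x-x^*\|_H^2=\mathbb E\Big\|v^{-k}\sum_wQ_w\mu\Big\|_H^2+\frac1{q^2}\sum_j\mathbb E\Big\|\sum_w\pi_{jw}Q_wz_j\Big\|_H^2 .$$
By the triangle inequality in $L^2$, this is at most $\sigma^2\beta\Gamma+q^{-2}\sum_j\ell_j^2\,\sigma^2\nu\Gamma$, and $\sum_j\ell_j^2\le\ell q$. If $\mu=0$, then (1) has mean zero. ∎

To bound $\sigma$, we use the following inequality. If $T$ and $z$ are fixed and $P$ is a $\nu$-inverse with $\nu\le1$, then
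$$\big(\mathbb E\|(I-PH_T)z\|_H^2\big)^{1/2}\le\sqrt\nu\,\|z\|_H+2\,\|U^\top(T^\top T-I)Az\| .\tag{2}$$
To see this, let $z'=H^{-1}H_Tz$, so that $(I-PH_T)z=(z-z')+(z'-PHz')$. The first term satisfies $\|z-z'\|_H=\|U^\top(T^\top T-I)Az\|$. The second has $L^2$ norm at most $\sqrt\nu\,(\|z\|_H+\|z-z'\|_H)$.

**Proof of Lemma 5(a).** Let $G\in\mathbb R^{s\times n}$ and $G'\in\mathbb R^{s\times d}$ be independent standard Gaussian matrices. The matrix $B=GA+\sqrt\lambda\,G'$ has i.i.d. $N(0,H)$ rows, so $V=H^{-1/2}B^\top BH^{-1/2}$ is standard Wishart. By [21],
$$\mathbb EV^{-1}=\frac I{s-d-1},\qquad\mathbb EV^{-2}=\frac{(s-1)\,I}{(s-d)(s-d-1)(s-d-3)}.$$
Thus $P=(s-d-1)(B^\top B)^{-1}$ has mean $H^{-1}$, and it is a $\nu$-inverse for
$$\nu=\frac{(s-1)(s-d-1)}{(s-d)(s-d-3)}-1\le\frac{d+1}{s-d-3}\le\frac{4d}s .$$

For the Newton task, take $y=Pg$. For sketch-and-solve, take $y=(B^\top B)^{-1}B^\top Gb$. The vector $Gb-Bx^*$ has i.i.d. $N(0,\Gamma)$ entries. It is independent of $B$, because $A^\top(b-Ax^*)-\lambda x^*=0$. So $\mathbb Ey=x^*$ and $\mathbb E\|y-x^*\|_H^2=\Gamma d/(s-d-1)$. ∎

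**Proof of Proposition 6.** Use one Haar resolution with $s=\lceil n/v\rceil$ in all $k$ steps. Build $P_1,\dots,P_k$ and each $y_j$ by Lemma 5(a), from independent sketches with $\lfloor\varepsilon m/(k+1)\rfloor$ rows. Then $\beta=0$ and $\nu\le C_{k,\varepsilon}d/m$, and $\nu\le1$ when $m/d$ is large enough.

Form $q_0$ teams of $\lfloor q/q_0\rfloor$ workers, one team for each subset. Any remaining workers return zero. Assign each word $w$ to one team whose subset contains its letters, and set $\pi_{jw}=q/(v^k\lfloor q/q_0\rfloor)$ for the members of that team. This is a schedule with load $\ell\le2q_0(N/v)^k$. Each worker needs at most $Ns+\varepsilon m\le m$ rows.

Let $\Xi_a=U^\top(T_a^\top T_a-I)U$, and note that $Az=UH^{1/2}z$. Condition on the resolution and apply (2) $k$ times. Then Hölder's inequality, Lemma 3(a) and $s\le m$ give
$$\mathbb E\|Q_wz\|_H^2\le\|z\|_H^2\;\mathbb E\prod_{t=1}^k\big(\sqrt\nu+2\|\Xi_{w_t}\|\big)^2\le C_{k,\varepsilon}\Big(\frac{vd}n\Big)^k\|z\|_H^2 .$$
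Lemma 4 now gives the rate and the unbiasedness.

It remains to check the moment condition of Definition 1. We have $\|H^{-1/2}\nabla f_{T_a}(x^*)\|\le v\sqrt\Gamma$ and $\|\Xi_a\|\le v$. By (2), $\mathbb E\|\mathcal N_w(y_j)-x^*\|_H^2$ is therefore at most a data-independent multiple of $\Gamma$. This suffices, since $H\succeq\lambda I$ and, in both tasks, $\lambda\|x^*\|^2\le\Gamma\le\|b\|^2+\|g\|^2/\lambda$. ∎

**Proof of Theorem 1.** The lower bound is Theorem 7 with $r=k+1$. For $k=0$, the upper bound follows by averaging independent estimates from Lemma 5(a).

Let $k\ge1$. Choose $\varepsilon'>0$ and $N>k$, depending only on $k$ and $\varepsilon$, so that
$$\Big(\frac N{(1-\varepsilon')(N-k)}\Big)^k<1+\varepsilon .$$
Set $s_0=\lfloor(1-\varepsilon')m/N\rfloor$ and $v=\lceil n/s_0\rceil$, so that $N\lceil n/v\rceil\le(1-\varepsilon')m$.

Rödl's theorem [22] states that, for fixed $N>k$ and $v\to\infty$, the $k$-subsets of $[v]$ can be covered by $q_0=(1+o(1))\binom vk/\binom Nk$ sets of size $N$. Since $\binom vk/\binom Nk\le(v/(N-k))^k$, we get $q_0\le(1+\varepsilon)(n/m)^k\le q$ once $m$ and $n/m$ are large enough. Also, $n/v\ge s_0/2\ge d$. Proposition 6 gives the rate $2C_{k,\varepsilon'}N^k(d/m)^{k+1}/q$. ∎

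**Proof of Corollary 8.** Identify $[v]$ with the $v=2^{k+1}-1$ nonzero vectors of $\mathbb F_2^{k+1}$. There are $v$ linear hyperplanes, each containing $N=(v-1)/2$ of these vectors, and any $k$ vectors lie in a hyperplane. For large $n$ we have $N\lceil n/v\rceil\le(1-\frac1{2v})m$, so Proposition 6 gives the upper bound. Since $q<2^{k+1}$, Theorem 7 with $r=k+1$ gives the lower bound. ∎

## B Efficient Algorithms for Coordinated Sketches

**Proof of Lemma 5(b).** We use preconditioned stochastic gradient descent with tail averaging (see, e.g., [23]).

By [24], an OSNAP matrix [25] of the stated size has the following property. For any fixed $\tilde U$ with $\|\tilde U\|^2\le2$ and $\|\tilde U\|_F^2\le d_\lambda+1$, with probability $1-\delta$,
$$\|\tilde U^\top(S_0^\top S_0-I)\tilde U\|\le1/5 .$$
Take $\tilde U=U$ for the Newton task. For sketch-and-solve, append to $U$ a unit vector in the direction of $Ax^*-b$. Condition on an $S_0$ for which the bound holds.

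Let $\tilde P=H^{1/2}H_{S_0}^{-1}H^{1/2}$, so that $\|I-\tilde P\|\le1/4$. Let $z_0$ solve $\nabla f_{S_0}(z_0)=0$. Take independent CountSketches $T^{(1)},\dots,T^{(2L)}$, each with $\lfloor s/(2L)\rfloor\ge s/(4L)$ rows, and set
$$z_l=z_{l-1}-H_{S_0}^{-1}\nabla f_{T^{(l)}}(z_{l-1}),\qquad y=\frac1L\sum_{l=L+1}^{2L}z_l .$$

Write $\Delta_l=H^{1/2}(z_l-x^*)$. Then $\Delta_0=-\tilde PU^\top(S_0^\top S_0-I)(Ax^*-b)$, so $\|\Delta_0\|^2\le\Gamma$. For the Newton task this uses $Ax^*=UH^{1/2}x^*$, and it holds for all $g$ at once. Moreover,
$$\Delta_l=(I-\tilde P)\Delta_{l-1}-\tilde P\zeta_l,\qquad\zeta_l=U^\top\big(T^{(l)\top}T^{(l)}-I\big)(Az_{l-1}-b).$$
The $\zeta_l$ are martingale differences. By Lemma 3(b),
$$\mathbb E\|\zeta_l\|^2\le\tau\,\big(\Gamma+\mathbb E\|\Delta_{l-1}\|^2\big),\qquad\text{where}\quad\tau=16Ld_\lambda/s\le1/4 .$$
By induction, $\mathbb E\|\Delta_l\|^2\le\frac1{16}\Gamma+\frac{25}{16}\cdot2\tau\Gamma\le\Gamma$. Unrolling the recursion gives
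$$H^{1/2}(y-x^*)=\frac1L\sum_{l=L+1}^{2L}(I-\tilde P)^l\Delta_0-\frac1L\sum_{l=1}^{2L}B_l\zeta_l ,$$
for fixed matrices with $\|B_l\|\le\frac54\cdot\frac43<2$. The first term is the bias, and its squared norm is at most $16^{-L}\Gamma$. The second term has second moment at most $L^{-2}\cdot2L\cdot4\cdot2\tau\Gamma=\nu\Gamma$.

With $b=0$, the procedure is a linear map $g\mapsto Pg$. Taking $g=Hz$ shows that $P$ is a $(\nu+16^{-L})$-inverse. ∎

**Proof of Theorem 2.** Set $s=\lfloor m/(2k+2)\rfloor$ and $L=\lceil\log(mq)\rceil$. Let $v$ be the least power of two with $vs\ge n$. Then $v\le8(k+1)n/m$, so $v^k\le q$.

Use $k$ independent sparse resolutions. Build $P_1,\dots,P_k$ and the $y_j$ by Lemma 5(b), with a common $S_0$ and otherwise independent sketches. The assumption on $m$ ensures that the lemma applies, that $S_0$ has at most $s$ rows, and that each $P_t$ is a $\nu'$-inverse with $\nu'\le257d_\lambda/s\le1$.

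Give each word its own team of $\lfloor q/v^k\rfloor$ workers, with equal weights, so the load is at most $2$. Each worker uses $2k+2$ blocks of at most $s$ rows.

Given $S_0$, the $k$ factors of $Q_w$ are independent. By (2), Lemma 3(b) and $\|Az\|\le\|z\|_H$, we may take $\sigma^2=(Cd_\lambda/s)^k$. Since $16^{-L}\le1/(mq)$, Lemma 4 gives the error bound.

For the running time, a worker applies $S_0$ and $O((k+1)L)$ matrices with one nonzero per column. It factors $H_{S_0}$ through the Woodbury identity in time $\tilde O(d\,d_\lambda^2)$. The matrices $P_t$ are only applied to vectors, and all the iterations together cost $\tilde O(md)$. ∎

## C Proof of the Lower Bound

We may assume that $q<(n/m)^r$, since otherwise Theorem 7 is trivial. Constants $c_r,C_r$ depend only on $r$ and may change between lines.

We use one standard fact about Hermite polynomials. Let $p$ be a centered Gaussian density with covariance $\Lambda$, and let $\mathcal D=\sum T_{u_1\dots u_l}\partial_{u_1}\cdots\partial_{u_l}$ have constant coefficients. Then
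$$\mathbb E_p\big[(\mathcal Dp/p)^2\big]\le l!\,\|\Lambda^{-1}\|^l\,\|T\|_F^2 .\tag{3}$$
For $\Lambda=I$, orthogonality of Hermite polynomials gives the value $l!\,\|\mathrm{Sym}\,T\|_F^2$. The general case follows by a linear change of variables.

### C.1 Reduction to a Gaussian model

Let $D=d-1$ for the Newton task and $D=d$ for sketch-and-solve, so that $D\ge r$. Let $X$ have $n$ i.i.d. $N(0,\Sigma)$ rows, with columns indexed by $0,1,\dots,D$, and let $p_\Sigma$ be its density. Write $X=[X_0,X_+]$. The covariance ranges over
$$\mathcal B=\{\Sigma:\|\Sigma-I\|<\eta\},$$
where $\eta\le1/2$ depends only on $r$ and is chosen in Lemma 11.

Define a target $F^*(X)\in\mathbb R^D$, with mean $h(\Sigma)=\mathbb E_\Sigma F^*$, as follows.

- Newton task: $F_a^*=(n-d-1)[(X^\top X)^{-1}]_{a0}$ for $a\in[D]$, so that $h_a=(\Sigma^{-1})_{a0}$.
- Sketch-and-solve: $F^*=-(X_+^\top X_+)^{-1}X_+^\top X_0$, so that $h=-\Sigma_{++}^{-1}\Sigma_{+0}$.

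Take a scheme with rate $\rho>0$ and a large scalar $K$. For the Newton task, run the scheme on $A=KX$ and $g=K^2(n-d-1)e_0$, and discard coordinate $0$ of the output. For sketch-and-solve, run it on $A=KX_+$ and $b=-KX_0$. In both cases the result has the form
$$F=\sum_{j=1}^qF_j(\omega,S_jX),\qquad\text{with each }F_j\text{ square integrable.}$$

Let $\mu=\lambda_{\min}(X^\top X)$, so that $H\succeq K^2\mu I$. In the two tasks we have $\Gamma\le K^2n^2/\mu$ and $\Gamma\le K^2\|X_0\|^2$, respectively. Hence $\mathbb E_\omega\|\bar x-x^*\|^2$ is at most $\rho n^2/\mu^2$ or $\rho\|X_0\|^2/\mu$. Furthermore, the retained coordinates of $x^*$ differ from $F^*$ in norm by at most $\lambda K^{-2}n\mu^{-2}$ or $\lambda K^{-2}\|X_0\|\mu^{-3/2}$.

An $n\times(D+1)$ standard Gaussian matrix $G$ satisfies
$$\Pr\Big(\|G^\dagger\|\ge\frac{e\sqrt n}{n-D}\,t\Big)\le t^{-(n-D)}\qquad\text{for }t\ge1,$$
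by [26, Proposition 10.4]. Since $n\ge2d+10$, it follows that $\mathbb E_\Sigma\mu^{-4}\le Cn^{-4}$ on $\mathcal B$. By Hölder's inequality, for sufficiently large $K$,
$$\mathbb E_\Sigma\|F-F^*\|^2\le C\rho\qquad\text{for all }\Sigma\in\mathcal B .\tag{4}$$
Here and below, $\mathbb E_\Sigma$ also averages over $\omega$. Let $\psi(\Sigma)=\mathbb E_\Sigma F$. Since $p_\Sigma$ is an exponential family, $\psi$ is smooth and can be differentiated under the integral sign.

### C.2 A determinantal test function

Write $\partial_{ic}=\partial/\partial X_{ic}$. For an $r$-subset $\mathcal I\subseteq[n]$ and an $r$-tuple $\mathbf c$ of columns, let
$$\partial_{\mathcal I,\mathbf c}=\det(\partial_{ic})_{i\in\mathcal I,\,c\in\mathbf c}.$$
For $a\in[D]$, let $J$ range over the $(r-1)$-subsets of $[D]\setminus\{a\}$. Let $aJ$ and $0J$ be the tuples that list $a$ or $0$ first and then $J$ in increasing order.

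For a matrix $M$ indexed by $r$-subsets of $[n]$, define the vector $Y^M(X)\in\mathbb R^D$ by
$$Y_a^M=\frac1{p_\Sigma}\sum_J\sum_{\mathcal I,\mathcal I'}M_{\mathcal I\mathcal I'}\;\partial_{\mathcal I,aJ}\,\partial_{\mathcal I',0J}\;p_\Sigma .$$
It is polynomial in $X$ and linear in $M$.

Let $\nabla_{cc'}$ denote differentiation in $\Sigma$ along $e_ce_{c'}^\top+e_{c'}e_c^\top$. For a smooth function $u:\mathcal B\to\mathbb R^D$, define
$$\Omega u=\sum_{a=1}^D\Omega_au_a,\qquad\text{where}\quad\Omega_a=\sum_J\det(\nabla_{cc'})_{c\in aJ,\,c'\in0J}.$$

Finally, for $Z\in\mathbb R^{n\times r}$, let $[Z]\in\mathbb R^{\binom nr}$ be its vector of maximal minors. For $S\in\mathbb R^{m\times n}$, let $\mathcal W(S)$ be the span of the $\binom mr$ vectors $[Z]$ obtained by choosing $r$ columns of $S^\top$ as $Z$.

**Lemma 10.** *For each $\Sigma\in\mathcal B$ and fixed $M$ and $S$:*

*(i) if $M$ vanishes on $\mathcal W(S)$, then $\mathbb E_\Sigma[Y^M\mid SX]=0$;*

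*(ii) if $\mathrm{tr}\,M=0$, then $\mathbb E_\Sigma\langle F^*,Y^M\rangle=0$;*

*(iii) for the identity matrix, $\mathbb E_\Sigma\langle F,Y^I\rangle=\Omega\psi(\Sigma)$;*

*(iv) $\mathbb E_\Sigma\|Y^M\|^2\le C_rD^r\|M\|_F^2$.*

**Proof.** (i) For $Z\in\mathbb R^{n\times(D+1)}$, integration by parts gives
$$\mathbb E_\Sigma\big[Y_a^Me^{\mathrm i\langle Z,X\rangle}\big]=(-1)^r\sum_J[Z_{aJ}]^\top M\,[Z_{0J}]\;\mathbb E_\Sigma e^{\mathrm i\langle Z,X\rangle},$$
where $Z_{\mathbf c}$ consists of the columns $\mathbf c$ of $Z$. If $Z=S^\top Z'$, then $[Z_{0J}]\in\mathcal W(S)$ by the Cauchy–Binet formula, so the right side is zero. Thus $Y_a^M$ is orthogonal to $e^{\mathrm i\langle Z',SX\rangle}$ for all $Z'$. The claim follows from uniqueness of Fourier transforms.

(ii) Both $F^*$ and $p_\Sigma$ are invariant under permutations and sign changes of the rows of $X$. Consider the integral $\int F_a^*\,\partial_{\mathcal I,aJ}\partial_{\mathcal I',0J}\,p_\Sigma$. If $\mathcal I\ne\mathcal I'$, then changing the sign of a row in $\mathcal I\setminus\mathcal I'$ negates it, so it is zero. If $\mathcal I=\mathcal I'$, then permuting the rows shows that it does not depend on $\mathcal I$. So the expectation is a multiple of $\mathrm{tr}\,M$.

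(iii) By the Cauchy–Binet formula,
$$\sum_{\mathcal I}\partial_{\mathcal I,aJ}\,\partial_{\mathcal I,0J}=\det\Big(\sum_i\partial_{ic}\partial_{ic'}\Big)_{c\in aJ,\,c'\in0J}.$$
The characteristic function of $X$ is $\exp(-\frac12\mathrm{tr}(\Sigma Z^\top Z))$, which gives the heat equation $\sum_i\partial_{ic}\partial_{ic'}p_\Sigma=\nabla_{cc'}p_\Sigma$. Derivatives in $X$ and in $\Sigma$ commute, so $Y_a^Ip_\Sigma=\Omega_ap_\Sigma$. Integrate against $\mathbb E_\omega F_a$ and sum over $a$.

(iv) Expand the two determinants in $Y_a^M$, ordering the factors by the column tuples. Distinct terms give distinct ordered lists of variables, so the coefficient tensor has squared norm $(r!)^2\binom{D-1}{r-1}\|M\|_F^2$. Apply (3) with $l=2r$ and $\|\Sigma^{-1}\|\le2$, and sum over $a$. ∎

### C.3 Derivatives of the target and of the bias

Lemma 10 will show that $\Omega\psi$ is small for any accurate scheme. The next two lemmas show that $\Omega h$ is large, and that a small bias cannot make up the difference.

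**Lemma 11.** *If $\eta$ is small enough in terms of $r$, then $\Omega h\le-c_rD^r$ on $\mathcal B$.*

**Proof.** Fix $a$ and $J$. We first evaluate $\det(\nabla_{cc'})_{c\in aJ,\,c'\in0J}\,h_a$ at $\Sigma=I$. Only the degree-$r$ Taylor term of $h_a(I+W)$ contributes. In the two tasks, this term is
$$(-1)^r(W^r)_{a0}\qquad\text{or}\qquad(-1)^r(W_{++}^{r-1}W_{+0})_a .$$
Each is a sum over walks of length $r$ from $a$ to $0$.

A permutation in the expansion of the determinant differentiates along the edges of a multigraph. This multigraph consists of a path from $a$ to $0$, together with disjoint cycles on the remaining vertices of $J$. The edges of a walk form a connected graph. So the derivative vanishes unless there are no such cycles, that is, unless the permutation is an $r$-cycle.

Each of the $(r-1)!$ such permutations has sign $(-1)^{r-1}$. It matches exactly one walk, and that walk occurs in both tasks. The value at $\Sigma=I$ is therefore $-(r-1)!$.

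On $\|\Sigma-I\|\le1/2$, all derivatives of $h_a$ of order $r+1$, in directions of spectral norm at most $2$, are bounded by $C_r$. So for small $\eta$ the value is at most $-1/2$ throughout $\mathcal B$. Finally, there are $r\binom Dr\ge(D/r)^r$ pairs $(a,J)$. ∎

**Lemma 12.** *If $u:\mathcal B\to\mathbb R^D$ is smooth and $\|u\|\le u_0$ on $\mathcal B$, then $\inf_{\mathcal B}\Omega u\le C_rD^ru_0$.*

**Proof.** Write $\Sigma=I+W$. Let $\varphi$ be the density of a symmetric matrix $W$ whose entries on and above the diagonal are independent $N(0,\eta^2/(C_0D))$. By the standard net bound on the spectral norm, we can choose the absolute constant $C_0$ so that $\Pr(\|W\|\ge\eta/4)\le e^{-D}$.

Let $\chi$ be the indicator of $\{\|W\|\le\eta/2\}$, convolved with a product of smooth densities supported on $|W_{cc'}|\le\eta/(4D+4)$. Then $0\le\chi\le1$, with $\chi=1$ when $\|W\|\le\eta/4$ and $\chi=0$ when $\|W\|>3\eta/4$. Taking these densities to be rescalings of a fixed one, the partial derivatives of $\chi$ of order at most $r$ are bounded by $C_rD^r$.

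Integration by parts gives
$$\int\chi\varphi\;\Omega u\le u_0\int\big\|\big(\Omega_a(\chi\varphi)\big)_{a\in[D]}\big\| .$$
We split the last integral into two regions.

On $\{\|W\|<\eta/4\}$, we can drop $\chi$. Each monomial of $\Omega_a$ determines its set $J$, and each $J$ contributes at most $r!$ terms with coefficients at most $2^r$ in magnitude. So the coefficient tensor of $\Omega_a$ has squared norm at most $C_rD^{r-1}$. By Cauchy–Schwarz and (3), this region contributes at most
$$\Big(\sum_a\mathbb E_\varphi(\Omega_a\varphi/\varphi)^2\Big)^{1/2}\le\big(D\cdot C_rD^r\cdot D^{r-1}\big)^{1/2}\le C_rD^r .$$

On the rest of the support of $\chi$, the entries of $W$ are at most one in magnitude. By the product rule, the integrand there is at most $C_rD^{C_r}\varphi$. This region contributes at most $C_rD^{C_r}e^{-D}$, which is bounded in terms of $r$ alone.

Since $\int\chi\varphi\ge1-e^{-D}>1/2$, the lemma follows. ∎

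**Proof of Theorem 7.** Let
$$\gamma=q\binom mr\Big/\binom nr\le q\Big(\frac mn\Big)^r<1 .$$
For each seed, let $\Pi$ be an orthogonal projection of rank exactly $q\binom mr$ whose range contains $\mathcal W(S_1),\dots,\mathcal W(S_q)$. The Gram–Schmidt process gives a measurable choice. Set $M=\Pi-\gamma I$. Then
$$(1-\gamma)I=(I-\Pi)+M,\qquad\mathrm{tr}\,M=0,\qquad\|M\|_F^2=(1-\gamma)\,q\binom mr .$$

Apply Lemma 10 conditionally on the seed. By (i), $Y^{I-\Pi}$ is orthogonal to every $F_j$, and hence to $F$. By (ii), $Y^M$ is orthogonal to $F^*$. Together with (iii), this gives
$$(1-\gamma)\,\Omega\psi(\Sigma)=\mathbb E_\Sigma\langle F,Y^M\rangle=\mathbb E_\Sigma\langle F-F^*,Y^M\rangle .$$
By Cauchy–Schwarz, (4) and (iv),
$$|\Omega\psi|\le C_r\sqrt{\frac{\rho\,D^rqm^r}{1-\gamma}}\qquad\text{on }\mathcal B .$$

By (4), the bias $u=\psi-h$ satisfies $\|u\|\le\sqrt{C\rho}$ on $\mathcal B$. By Lemma 11, it also satisfies $\Omega u\ge c_rD^r-|\Omega\psi|$. Lemma 12 therefore gives
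$$c_rD^r\le C_r\sqrt\rho\,\bigg(D^r+\sqrt{\frac{D^rqm^r}{1-\gamma}}\bigg).$$
Since $m\ge D$, the second term in parentheses is the larger one. Using $D\ge d/2$, we conclude that
$$\rho\ge c_r\,(1-\gamma)\,\frac{d^r}{qm^r}\ge c_r\bigg(\frac1q\Big(\frac dm\Big)^r-\Big(\frac dn\Big)^r\bigg).\qquad∎$$

## D Guarantees for Several Rounds

**Proof of Corollary 9.** *Lower bound.* Expand the averages of an $R$-round linear method. The output is a sum over sequences $(j_1,\dots,j_R)\in[q]^R$, in which each term depends only on the inputs of those $R$ workers. Each term is square integrable by Hölder's inequality. So the method is an averaging scheme with $q^R$ workers and sketch size $Rm$.

Let $r=(k+1)R+1$. Since $q\le(n/m)^{k+1}$, for $n/m\ge2R^r$ we have
$$\frac1{q^R}\Big(\frac d{Rm}\Big)^r\ge\frac n{mR^r}\Big(\frac dn\Big)^r\ge2\Big(\frac dn\Big)^r .$$
Theorem 7 now gives the claim.

*Upper bound.* Let $m'=\lfloor m/(R+1)\rfloor$, and partition the rows into $v'=\lceil n/m'\rceil$ parts of size at most $m'$. The rescaled row selections $T_1,\dots,T_{v'}$ form a resolution. Form $v'$ equal groups, each with at least $2(n/m')^{k-1}$ workers, and rescale the messages to account for any idle workers.

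Start from $x_0=0$. In each round, group $i$ runs the Newton scheme of Theorem 1, with parameter $k-1$ and sketch size $m'$, on the vector $\nabla f_{T_i}(x_t)$. All groups use the same fresh seed. The server subtracts the overall average from $x_t$.

For a fixed seed, the scheme is linear in its input vector. So the overall average equals its output on the exact gradient $\nabla f(x_t)$. Each round therefore multiplies the mean squared error by at most
$$C_{k,R}\Big(\frac mn\Big)^{k-1}\Big(\frac dm\Big)^k\le\Big(\frac dn\Big)^{k-1},$$
once $m/d$ is large enough. Each worker uses at most $(R+1)m'\le m$ rows in total. The coefficients have finite $2R$-th moments, because the inverse Wishart matrices in Lemma 5(a) have such moments when $m/d$ is large. ∎
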